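# The Exact Trade-off Between Convergence Rate and Stationary Loss in Stochastic Momentum Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum affects both how fast a stochastic gradient method forgets its starting point and how much loss remains afterwards. This trade-off has been studied for families of methods with a few parameters, such as heavy ball and quasi-hyperbolic momentum (QHM). We determine it exactly, on quadratic problems with additive noise, over all linear methods with arbitrary memory and arbitrary schedules. For every Hessian, noise covariance and feasible rate below the fastest one, the smallest stationary loss is the value of an explicit convex program. Its objective integrates the instability that the method would have at complex curvatures. We also obtain a closed-form conservation law, with its sharp constant, in the ill-conditioned limit. Finally, we show that every constant-parameter QHM method slower than Polyak's optimally tuned heavy ball is strictly dominated.

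## 1 Introduction

The usual local model of stochastic optimization near a strict minimum is

$$F(x)=\tfrac12x^TAx,\qquad g^k=Ax^k+\xi^k. \tag{1}$$

Here $A$ is symmetric with spectrum in $I=[\mu,L]$, where $0<\mu<L$, and $\kappa=L/\mu$. The $\xi^k$ are i.i.d. with mean zero and covariance $\Sigma$. All methods below commute with translations, so placing the minimizer at the origin loses nothing.

Stochastic gradient descent (SGD), Polyak's heavy ball [15] and Nesterov's method are special cases of QHM [11]:

$$d^k=(1-\beta)g^k+\beta d^{k-1},\qquad x^{k+1}=x^k-\alpha\left[(1-\nu)g^k+\nu d^k\right], \tag{2}$$

with $d^{-1}=0$, $\alpha>0$, $\beta\in[0,1)$ and $\nu\in[0,1]$. Gitman, Lang, Zhang and Xiao [6] computed the convergence rate of (2) on the model (1) and expanded its stationary loss to second order in $\alpha$. They found that the two usually compete, and that some tunings incur extra loss with no gain in speed. Their analysis raises a question that no single family can settle: *at a given convergence rate, how small can any use of momentum make the stationary loss?*

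We answer it for all **linear methods**

$$x^k=x^0-\sum_{i<k}h_{ki}\,g^i, \tag{3}$$

where the $h_{ki}$ are arbitrary real numbers fixed in advance. The coefficients may be tuned with full knowledge of $A$ and $\Sigma$. The class contains QHM with any schedule, methods with many momentum buffers, cyclic learning rates, scheduled restarts and gradient accumulation. As in [6], the loss is measured at the points where gradients are taken.

Without noise, a linear method is described by its residual polynomials, and the best rate comes from Chebyshev approximation. With noise this description is insufficient, because methods with the same polynomial can have very different variances. We show that each polynomial has an asymptotically best implementation, simultaneously for all curvatures, and we compute its variance.

### 1.1 Contributions and outline

- In Section 3, we characterize all attainable pairs of rate and stationary variance, both viewed as functions of the curvature. The characterization is exact at every finite $\kappa$. It expresses the optimal stationary loss as a convex program.
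- In Section 4, we give the two results behind it: a lower bound on the variance of any method in terms of its residual polynomial, and a construction that meets the bound.
- In Section 5, we solve the problem as $\kappa\to\infty$ for slowly varying variance profiles. Precision at different curvatures is drawn from one budget, which we compute.
- In Section 6, we locate QHM relative to the optimal trade-off. We also prove that its optimal rate is nonincreasing in $\nu$, the monotonicity conjectured in [6].

All proofs are in the appendices.

## 2 Related work

**Rate and noise.** Aybat et al. [2] optimize this trade-off for gradient descent and Nesterov's method. Van Scoy and Lessard [17] design methods in a three-parameter family and give numerical evidence that they are nearly Pareto optimal. Mohammadi et al. [12] prove lower bounds on the product of settling time and variance, tight in order, for two-step methods with constant parameters. Liu et al. [9] derive exact stationary covariance equations for QHM. Our results allow any memory and any schedule, and the upper and lower bounds coincide.

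**Longer memory.** Lucas et al. [10] combine several momentum buffers to damp oscillations. Yarotsky and Velikanov [19] analyze general finite memory under minibatch noise, and Morwani et al. [13] prove batch-size trade-offs for methods with one buffer. Closest to our approach is Yarotsky [18]. He represents a time-invariant method by a contour in the complex plane, writes its noise as an integral over that contour, and balances acceleration against noise through the angle of a corner. For a simple contour, our functional (5) reduces to his integral. We prove that a functional of this type bounds every time-varying method, and that it is attainable for every residual polynomial.

**Polynomials and their realizations.** Potential theory is a classical tool for noiseless iterations [4]. The stability of a Chebyshev schedule is known to depend on the order of its steps [1], and low-noise realization of a given transfer function is an old theme in filter design [14]. Our construction borrows two devices. One is a rank-one perturbation connecting a nilpotent matrix to a normal one, in the spirit of Clark [3]. The other is recentering at an averaged gradient, as in streaming variance reduction [5].

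## 3 Attainable rates and stationary variances

A linear method acts separately on each eigendirection of $A$. Consider therefore the one-dimensional problem with curvature $\lambda$ and unit noise variance, and write

$$\mathbf E[x^k]=p_k(\lambda)x^0,\qquad \operatorname{Var}(x^k)=v_k(\lambda),\qquad V(\lambda)=\limsup_{n\to\infty}\frac1n\sum_{k=1}^nv_k(\lambda).$$

The residual polynomial $p_k$ is real, has degree at most $k$, and satisfies $p_k(0)=1$. For a stable method with constant parameters, $V$ is the variance of the stationary distribution.

**Definition 1.** Let $r$ and $v$ be positive continuous functions on $I$. A method *has rate* $r$ if $|p_k(\lambda)|\le e^{-kr(\lambda)+o(k)}$ uniformly on $I$. The pair $(r,v)$ is *attainable* if, for every $\delta\in(0,1)$, some linear method has rate $(1-\delta)r$ and satisfies $V\le v+\delta$ on $I$.

A constant rate $r\equiv\epsilon$ means a contraction factor $e^{-\epsilon}$. The largest possible constant rate is that of the optimally tuned heavy ball,

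$$\epsilon_*=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

Let $\mathcal U$ be the set of subharmonic functions $u$ on $\mathbb C$ such that

$$u(\bar z)=u(z),\qquad u(0)\ge0,\qquad u(z)\le\log|z|+O(1)\quad\text{as }z\to\infty. \tag{4}$$

Let $\mathcal U(r)$ consist of those $u\in\mathcal U$ with $u\le-r$ on $I$. Writing $u_+=\max(u,0)$ and $d^2z$ for area, define

$$\mathcal V[u](\lambda)=\frac2\pi\int_{\mathbb C}\frac{u_+(z)}{|z-\lambda|^4}\,d^2z. \tag{5}$$

One should think of $u$ as a limit of $k^{-1}\log|p_k|$. Then $u_+(z)$ is the exponential rate at which the method would diverge at the complex curvature $z$.

**Theorem 1.** *The pair $(r,v)$ is attainable if and only if some $u\in\mathcal U(r)$ satisfies $\mathcal V[u]\le v$ on $I$. In that case the methods in Definition 1 can be chosen periodic, with finite memory. If $r\equiv\epsilon<\epsilon_*$, they can be chosen to have rate $\epsilon$ itself.*

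The set $\mathcal U(r)$ is convex and $\mathcal V$ is a convex functional. Thus the design of the coefficients $h_{ki}$ reduces to a convex problem.

For the full problem (1), define the stationary loss by

$$J=\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbf E\,F(x^k).$$

Let $J^*(\epsilon)$ be the infimum of $J$ over all linear methods with rate $\epsilon$ on $I$. Let $\lambda_i$ be the eigenvalues of $A$, and let $\sigma_i^2$ be the diagonal entries of $\Sigma$ in a corresponding orthonormal eigenbasis.

**Theorem 2.** *For every $A$, every $\Sigma$ and every $\epsilon\in(0,\epsilon_*)$,*

$$J^*(\epsilon)=\min_{u\in\mathcal U(\epsilon)}\ \frac1\pi\int_{\mathbb C}u_+(z)\sum_i\frac{\lambda_i\sigma_i^2}{|z-\lambda_i|^4}\,d^2z. \tag{6}$$

*The function $J^*$ is convex. If $\Sigma\neq0$, then $J^*(\epsilon)/\epsilon$ is positive and nondecreasing.*

In particular, speed is never free on the optimal frontier. Doubling the rate at least doubles the stationary loss.

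## 4 Minimum-noise realizations

Theorems 1 and 2 follow from matching bounds for a prescribed residual polynomial. The lower bound uses only the polynomial reached at the final step.

**Theorem 3.** *If a linear method has a positive rate, then as $n\to\infty$, uniformly for $\lambda\in I$,*

$$\sum_{k=1}^nv_k(\lambda)\ \ge\ \frac2\pi\int_{\mathbb C}\frac{\log^+|p_n(z)|}{|z-\lambda|^4}\,d^2z-O(\log n).$$

**Theorem 4.** *Let $p$ be a real polynomial with $p(0)=1$ and $|p|<1$ on $I$, and let $d\ge\deg p$ be an integer. For every $\delta>0$ and all large $n$, there is a linear method of period $nd+\lceil\sqrt n\rceil$ that multiplies the mean error by $p(\lambda)^n$ in each period and satisfies*

$$V\le\mathcal V\big[d^{-1}\log|p|\big]+\delta\quad\text{on }I.$$

The two proofs use one mechanism in opposite directions. Causality makes the coefficient matrix $(h_{ki})$ nilpotent, so its eigenvalues carry no information. A rank-one change moves them to the points $-1/z$, where $z$ runs over the solutions of $p_n(z)=c$. The total variance is a squared Frobenius norm, and eigenvalues bound such a norm from below. Equality holds for normal matrices. For Theorem 4, we start from a normal matrix, make it nilpotent by a rank-one change, and read off an algorithm from its triangular form.

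These results also describe the role of momentum. A cyclic schedule of Chebyshev step sizes has nearly the same mean dynamics from cycle to cycle as the optimally tuned heavy ball. Theorem 6(a) below shows that momentum carries out those dynamics with the least possible noise.

## 5 The ill-conditioned limit

We do not have a closed form for (6) at finite $\kappa$. As $\kappa\to\infty$, the attainable region becomes explicit for profiles in which $\lambda^{3/2}v(\lambda)$ varies slowly. Let $\psi(\lambda)=\log(\lambda/\mu)/\log\kappa\in[0,1]$.

**Theorem 5.** *Fix $\vartheta\in(0,1)$ and a continuous function $f:[0,1]\to(0,\infty)$. Put*

$$v(\lambda)=\frac{\log\kappa}{2\pi\sqrt L\,\lambda^{3/2}f(\psi(\lambda))}.$$

*For all sufficiently large $\kappa$, the pair $(\vartheta\epsilon_*,v)$ is attainable if $\int_0^1f<1/\vartheta-1$, and it is not attainable if $\int_0^1f>1/\vartheta-1$.*

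For these profiles, the asymptotic boundary of the attainable region is therefore the conservation law

$$\int_\mu^L\frac{d\lambda}{\lambda^{5/2}\,v(\lambda)}=2\pi\sqrt L\left(\frac{\epsilon_*}{\epsilon}-1\right).$$

Slowing down creates a budget of precision. Momentum can distribute this budget over the curvatures, but cannot enlarge it.

Taking $f$ constant gives a minimax statement. Consider the best constant $C$ such that a single linear method with rate $\vartheta\epsilon_*$ guarantees $J\le C\,\mathbf{tr}(A^{-1/2}\Sigma)$ for all $\Sigma$ and all $A$ with spectrum in $I$. This guarantee is equivalent to $V(\lambda)\le2C\lambda^{-3/2}$ on $I$, so

$$C=(1+o(1))\,\frac{\vartheta}{1-\vartheta}\,\frac{\log\kappa}{4\pi\sqrt L}. \tag{7}$$

## 6 Some implications for QHM and its tuning

Put $c_1=\alpha(1-\nu\beta)$ and $c_2=\alpha\beta(1-\nu)$. The characteristic polynomial of (2) at curvature $z$ is

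$$\chi_z(w)=(w-1)(w-\beta)+z(c_1w-c_2).$$

Let $u_Q(z)$ be the logarithm of the largest modulus of its roots. The contraction factor studied in [6] is $R=\exp(\max_Iu_Q)$.

**Theorem 6.** *Let QHM have constant parameters, contraction factor $R=e^{-\epsilon}<1$, and stationary variance $V_Q$.*

*(a) $V_Q=\mathcal V[u_Q]$ on $I$.*

*(b) If $\epsilon<\epsilon_*$, there are $\theta<1$ and a periodic linear method with rate $\epsilon$ whose variance is at most $\theta V_Q$ on all of $I$.*

*(c) If $\epsilon\ge\vartheta\epsilon_*$ with $\vartheta\in(0,1)$, then $V_Q(\lambda)\ge c_\vartheta\lambda^{-2}$ at $\lambda=\sqrt{\mu L}$, where $c_\vartheta>0$ depends only on $\vartheta$.*

By (a), QHM is already a minimum-noise realization of its own mean dynamics. Any improvement must change those dynamics.

By (b), such an improvement exists at every rate except the fastest. Whenever $\sqrt\beta>e^{-\epsilon_*}$, this applies to the tuning $\nu=1$, $\alpha=(1-\sqrt\beta)/(\mu(1+\sqrt\beta))$ recommended in [6], which is also the robust heavy ball of [17].

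By (c), the improvement can be large when the noise lies at intermediate curvature. At $\lambda=\sqrt{\mu L}$, the methods in (7) have variance $O(\kappa^{-1/4}\log\kappa)\,\lambda^{-2}$. They beat every equally fast QHM method by a factor of order at least $\kappa^{1/4}/\log\kappa$.

A simpler convexity argument establishes the monotonicity that [6] conjectured and checked numerically.

**Proposition 1.** *The optimal contraction factor $R^*(\nu)=\inf_{\alpha,\beta}R$ is nonincreasing on $[0,1]$.*

## 7 Conclusion

For quadratic problems with additive noise, the trade-off between rate and stationary loss over all linear methods is exactly the convex program (6). The methods that approach its value serve to identify this limit. They have long periods, store many vectors and use large coefficients, and we do not propose them for direct use. It remains open how closely a prescribed amount of memory can approach the exact frontier. Our results do not cover matrix preconditioners, coefficients adapted to the observed gradients, or state-dependent noise.

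# Appendix

## A Subharmonic Preliminaries

Standard facts of potential theory can be found in [16]. For a compact interval $I'$, let $G_{I'}$ be the Green function of its complement with pole at infinity, extended by zero on $I'$. It is continuous. Write $G=G_I$, so that $G(0)=\epsilon_*$. The maximum principle gives the Bernstein–Walsh inequality

$$u\le\max_{I'}u+G_{I'}\qquad(u\in\mathcal U). \tag{8}$$

Suppose $u\in\mathcal U$ is negative on $I$. Then $u_+$ vanishes near $I$ and grows at most logarithmically. Let $m_u=\Delta u_+/2\pi$ be its Riesz measure. Since $\Delta|z|^{-2}=4|z|^{-4}$, integration by parts gives

$$\mathcal V[u](\lambda)=\int\frac{dm_u(z)}{|z-\lambda|^2}. \tag{9}$$

Let $p$ and $d$ be as in Theorem 4, and let $\max_I|p|<\rho\le1$. Jensen's formula $\log^+|w|=\frac1{2\pi}\int_0^{2\pi}\log|w-e^{i\varphi}|\,d\varphi$ identifies the Riesz measure of $\log^+|p/\rho|$. Counting roots with multiplicity, (9) becomes

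$$\mathcal V\big[d^{-1}\log|p/\rho|\big](\lambda)=\frac1{2\pi d}\int_0^{2\pi}\sum_{z:\,p(z)=\rho e^{i\varphi}}\frac1{|z-\lambda|^2}\,d\varphi. \tag{10}$$

**Lemma 1.** *Suppose $u_j\in\mathcal U$ and $u_j\le-r+o(1)$ uniformly on $I$. Along a subsequence, $u_j$ converges in $L^1_{\rm loc}$ to some $u\in\mathcal U(r)$, and $\mathcal V[u_j]\to\mathcal V[u]$ uniformly on $I$.*

*Proof.* We use the following compactness theorem [7, Theorem 4.1.9]. A sequence of subharmonic functions that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $u$. In the second case $\limsup u_j\le u$ everywhere along the subsequence.

Put $c=\frac12\min_Ir$. By (8), $u_j\le G-c$ for large $j$. Since $u_j(0)\ge0$, the second case holds and $u(0)\ge0$. The limit is symmetric under conjugation.

For each subinterval $I'\subset I$, (8) gives $u\le-\min_{I'}r+G_{I'}$ almost everywhere. The sub-mean inequality extends this to every point. Taking $I'=I$ gives the growth bound in (4), and shrinking $I'$ gives $u\le-r$ on $I$.

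Finally, the positive parts vanish on the fixed neighborhood $\{G<c\}$ of $I$ and are dominated by $G$. So their $L^1_{\rm loc}$ convergence implies uniform convergence of (5). ∎

**Lemma 2.** *Let $u\in\mathcal U(r)$ and $\delta\in(0,1)$. There are a real polynomial $p$ with $p(0)=1$ and an integer $d\ge\deg p$ such that $u_p=d^{-1}\log|p|$ satisfies $u_p\le-(1-\delta)r$ and $\mathcal V[u_p]\le\mathcal V[u]+\delta$ on $I$.*

*Proof.* Radial mollifications $u_t$ of $u$ belong to $\mathcal U$ and decrease to $u$ as $t\downarrow0$. The compact sets $\{\lambda\in I:u_t(\lambda)\ge-(1-\delta/2)r(\lambda)\}$ decrease to the empty set, so they are empty for small $t$. As in Lemma 1, $\mathcal V[u_t]\to\mathcal V[u]$ uniformly. It therefore suffices to treat smooth $u$.

The measure $\varpi=\Delta u/2\pi$ is then symmetric, has a continuous density, and has total mass $s\in(0,1]$. Moreover,

$$u(z)-u(0)=\int\log|1-z/w|\,d\varpi(w).$$

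Indeed, the difference of the two sides is harmonic and vanishes at $0$. The mean of its absolute value over $|z|=R$ is $O(\log R)$, so it is identically zero.

Draw $w_1,w_2,\dots$ independently from $\varpi/s$, and set

$$p(z)=\prod_{i=1}^k(1-z/w_i)(1-z/\bar w_i),\qquad d=\lceil2k/s\rceil.$$

Let $Y(z,w)=\log|(1-z/w)(1-z/\bar w)|$. Then $\mathbf E\,Y(z,w)\le2u(z)/s$, and

$$Y(z,w)\le2\log(1+|z|)+2\log(1+1/|w|),$$

where the last term is integrable. Given $z$ and $\eta>0$, monotone convergence provides a disc $B$ around $z$ with $\mathbf E\sup_BY(\cdot,w)\le2u(z)/s+\eta$.

Cover any compact set by finitely many small discs of this kind and apply the law of large numbers. Since $u$ is continuous, almost surely $u_p\le u+o(1)$ locally uniformly as $k\to\infty$. Also $u_p\le\log(1+|z|)+O(1)$ uniformly in $k$. Since $u<0$ near $I$, both conclusions hold for large $k$. ∎

## B Minimum-Noise Realization Proofs

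**Proof of Theorem 3.** Let $H=(h_{ki})_{0\le k,i\le n}$, which is strictly lower triangular. Put $S_z=(\mathrm{Id}+zH)^{-1}$ and $T=\mathrm{Id}-S_\lambda$. The vector of iterates is $S_\lambda\mathbf 1\,x^0-\lambda^{-1}T\xi$. If $e$ denotes the last basis vector, then

$$p_n(z)=e^TS_z\mathbf 1,\qquad\lambda^2\sum_{k\le n}v_k(\lambda)=\|T\|_F^2.$$

By (8), there is $c_0>0$ with $n^{-1}\log|p_n|\le G-c_0$ for large $n$. For such $n$ we may assume $|p_n|\le1/2$ on $I$. There is also a constant $K$ such that $\lambda/|z-\lambda|\le K$ whenever $|p_n(z)|=1$ and $\lambda\in I$.

Fix $c\ne1$ with $|c|=1$, and let $H_c=H+\mathbf 1e^TH/(c-1)$. The matrix determinant lemma gives

$$\det(\mathrm{Id}+zH_c)=1+\frac{1-p_n(z)}{c-1}=\frac{c-p_n(z)}{c-1}.$$

So the nonzero eigenvalues of $H_c$ are $-1/z_j$, where the $z_j$ are the roots of $p_n=c$. The nonzero eigenvalues of $T_c=\mathrm{Id}-(\mathrm{Id}+\lambda H_c)^{-1}$ are therefore $\lambda/(\lambda-z_j)$. By the Sherman–Morrison formula,

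$$T_c=T+\frac{(\mathrm{Id}-T)\mathbf 1\,e^TT}{c-p_n(\lambda)}. \tag{11}$$

We claim that, uniformly in $c$ and $\lambda$,

$$\sum_j\frac{\lambda^2}{|z_j-\lambda|^2}\le\|T\|_F^2+O(\log n). \tag{12}$$

The left side is at most $nK^2$, so we may assume $\|T\|_F^2\le nK^2$. Then (11) gives $\|T_c\|=O(n^{3/2})$.

Let $\Phi(s)=s^2$ for $s\le K$ and $\Phi(s)=K^2(1+2\log(s/K))$ for $s>K$. Then $\Phi(s)\le s^2$, and $t\mapsto\Phi(e^t)$ is increasing and convex. For such functions, Weyl's inequality says that the sum of $\Phi$ over the moduli of the eigenvalues of a matrix is at most its sum over the singular values [8, Theorem 3.3.13].

Since $T_c-T$ has rank at most one, the decreasingly ordered singular values satisfy $s_{j+1}(T_c)\le s_j(T)$. All eigenvalues of $T_c$ have modulus at most $K$. Hence the left side of (12) is at most $\Phi(\|T_c\|)+\|T\|_F^2$, which proves the claim.

Average (12) over $c$ and apply (10) with $p=p_n$, $d=n$ and $\rho=1$. ∎

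**Proof of Theorem 4.** Choose $\rho\in(\max_I|p|,1)$ so that no critical value of $p$ has modulus $\rho$ and

$$\mathcal V[d^{-1}\log|p/\rho|]\le\mathcal V[d^{-1}\log|p|]+\delta/2\quad\text{on }I.$$

This is possible by dominated convergence. The compact curve $\{|p|=\rho\}$ avoids $0$, $I$ and the zeros of $p'$. All $O(\cdot)$ bounds below are uniform in $n$ and in $\lambda\in I$.

*Step 1: a normal matrix.* Let $q=(p/\rho)^n$, $N=\deg q$ and $\gamma=1+q(0)$. The roots $z_1,\dots,z_N$ of $1+q$ lie on the curve and are simple, with $|q'(z_j)|=n|p'(z_j)|/\rho$. By partial fractions,

$$\frac1{1+q(z)}=\sum_jw_j\frac{z_j}{z_j-z},\qquad w_j=-\frac1{z_jq'(z_j)},\qquad\sum_j|w_j|=O(1).$$

Factor $w_j=a_jb_j$ with $|a_j|=|b_j|$. Choose real factors at real roots and conjugate factors at conjugate roots. Set

$$D=\operatorname{diag}(-1/z_j),\qquad R_z=(\mathrm{Id}+zD)^{-1}=\operatorname{diag}\Big(\frac{z_j}{z_j-z}\Big).$$

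Then $\|a\|$, $\|b\|$, $\|D\|$ and $\|R_\lambda\|$ are $O(1)$, and

$$b^TR_za=\frac1{1+q(z)},\qquad z\,b^TDR_za=\frac1\gamma-\frac1{1+q(z)}. \tag{13}$$

*Step 2: a nilpotent matrix.* Let $H=(\mathrm{Id}-\gamma ab^T)D$. Since $\det(\mathrm{Id}+zD)=(1+q(z))/\gamma$, equation (13) gives

$$\det(\mathrm{Id}+zH)=\frac{1+q(z)}\gamma\left(1-\gamma z\,b^TDR_za\right)=1.$$

So $H$ is nilpotent. Put $S=(\mathrm{Id}+\lambda H)^{-1}$ and $T=\mathrm{Id}-S$. The Sherman–Morrison formula gives

$$\gamma Sa=(1+q(\lambda))R_\lambda a,\qquad T=(\mathrm{Id}-R_\lambda)-(1+q(\lambda))R_\lambda a\,b^T(\mathrm{Id}-R_\lambda). \tag{14}$$

Since $|q(\lambda)|\le1$, the rank-one term has norm $O(1)$. Therefore

$$\|T\|=O(1),\qquad\lambda^{-2}\|T\|_F^2=\sum_j|z_j-\lambda|^{-2}+O(\sqrt n). \tag{15}$$

Apply the unitary change of basis $\frac1{\sqrt2}\begin{pmatrix}1&1\\-i&i\end{pmatrix}$ on each pair of conjugate roots. It makes $D$, the column $a$ and the row $b^T$ real. A further real orthogonal change of basis makes the nilpotent matrix $H$ strictly lower triangular. We work in this basis. Equations (13)–(15) and all the norm bounds remain valid.

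*Step 3: the method.* Let $M=nd-N+\lceil\sqrt n\rceil$. A period starting at $x$ proceeds as follows.

1. Take $M$ stochastic gradients at $x$, and call their average $\bar g$.
2. For $k=1,\dots,N$, take a stochastic gradient $g_k$ at $x+y_k$, where
$$y_k=\sqrt n\,\gamma a_k\,\bar g-\sum_{i<k}H_{ki}(g_i-\bar g).$$
3. Start the next period at
$$x^+=x+\frac{\gamma}{\sqrt n\,q(0)}\sum_k(b^TD)_k\,y_k.$$

This method has the form (3), and its period is $M+N=nd+\lceil\sqrt n\rceil$.

*Step 4: mean and variance.* At curvature $\lambda$ we have $\bar g=\lambda x+\bar\xi$, where $\operatorname{Var}(\bar\xi)=1/M$. Let $\xi\in\mathbb R^N$ be the noise in $g_1,\dots,g_N$. Then $g_k-\bar g=\lambda y_k+\xi_k-\bar\xi$, so (14) gives

$$y=\sqrt n\,(1+q(\lambda))R_\lambda a\,\bar g-\lambda^{-1}T(\xi-\bar\xi\mathbf 1). \tag{16}$$

By (13), $\gamma(1+q(\lambda))\,b^TDR_\lambda a=(q(\lambda)-q(0))/\lambda$. Since $q(\lambda)/q(0)=p(\lambda)^n$, we obtain

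$$x^+=p(\lambda)^nx+\frac{p(\lambda)^n-1}\lambda\,\bar\xi-\frac{\gamma}{\sqrt n\,q(0)\lambda}\,b^TDT(\xi-\bar\xi\mathbf 1).$$

This proves the claim about the mean. We have $\gamma/q(0)\le2$, $\|\mathbf 1\|=O(\sqrt n)$ and $M=O(n)$. Thus $\operatorname{Var}(x^+)=p(\lambda)^{2n}\operatorname{Var}(x)+O(1/M)$. In every period, $x$ and $\bar g$ therefore have variance $O(1/M)$.

The first $M$ iterates of a period have total variance $O(1)$. By (16), the vector $x\mathbf 1+y$ of the remaining iterates equals $-\lambda^{-1}T\xi$ plus an independent vector of total variance $O(n/M)=O(\sqrt n)$. With (15), this gives

$$V(\lambda)=\frac1{nd}\sum_j|z_j-\lambda|^{-2}+O(n^{-1/2}).$$

The $z_j$ solve $p(z)=\rho e^{i\varphi}$ for $n$ equally spaced values of $\varphi$. So the main term is a Riemann sum for (10), and it converges uniformly on $I$. The choice of $\rho$ completes the proof. ∎

## C Characterization Proofs

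**Proof of Theorem 1.** *Necessity.* Suppose a method has rate $(1-\delta)r$ and $V\le v+\delta$. Apply Lemma 1 to $u_n=n^{-1}\log|p_n|$. By Theorem 3, the resulting limit $u^\delta\in\mathcal U((1-\delta)r)$ satisfies $\mathcal V[u^\delta]\le v+\delta$. Apply Lemma 1 again as $\delta\to0$.

*Sufficiency.* Apply Lemma 2 and then Theorem 4, each with tolerance $\delta/2$. The resulting method has $V\le v+\delta$. If $P$ is its period, then $|p_k(\lambda)|\le C|p(\lambda)|^{n\lfloor k/P\rfloor}$ on $I$, with $C$ independent of $k$. So it has rate $(nd/P)(1-\delta/2)r$, which is at least $(1-\delta)r$ for large $n$.

If $r\equiv\epsilon<\epsilon_*$, first replace $u$ by $(1-s)u+s(G-\epsilon_*)$ for small $s>0$. This function lies in $\mathcal U(\epsilon')$ for some $\epsilon'>\epsilon$. By convexity, $\mathcal V$ increases by at most $O(s)$. A small enough tolerance now gives rate $\epsilon$. ∎

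**Proof of Theorem 2.** The objective in (6) is $\frac12\sum_i\lambda_i\sigma_i^2\,\mathcal V[u](\lambda_i)$. Its minimum is attained by Lemma 1. For any method with rate $\epsilon$,

$$\frac1n\sum_{k=1}^n\mathbf E\,F(x^k)=\frac12\sum_i\lambda_i\sigma_i^2\,\frac1n\sum_{k=1}^nv_k(\lambda_i)+o(1).$$

Theorem 3 and Lemma 1, applied along one subsequence for all $i$, show that $J$ is at least the minimum. Theorem 1 gives the reverse inequality for $J^*$.

A convex combination of members of $\mathcal U(\epsilon_1)$ and $\mathcal U(\epsilon_2)$ is feasible for the same combination of the rates. Hence $J^*$ is convex. If $u\in\mathcal U(\epsilon)$ and $0<s\le1$, then $su\in\mathcal U(s\epsilon)$, so $J^*(s\epsilon)\le sJ^*(\epsilon)$.

Finally, each $u\in\mathcal U(\epsilon)$ is nonconstant, and so it is unbounded above by Liouville's theorem. The sub-mean inequality shows that $u_+$ is positive on a set of positive area. Thus the minimum is positive when $\Sigma\ne0$. ∎

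## D Ill-Conditioned Limit Proofs

We prove Theorem 5. Rescale so that $L=1$, and write $\ell=\log\kappa$ and $\epsilon=\vartheta\epsilon_*$. Below, $\delta>0$ is small and fixed, and $o(1)$ refers to $\kappa\to\infty$. Constants in $O(\cdot)$ do not depend on $\delta$, $\kappa$ or $\lambda$.

### D.1 Attainability

Choose $\eta>0$ so small that

$$W(s)=\Big(\frac1\vartheta-(1+\eta)\int_0^sf\Big)^{-1}$$

satisfies $0<W<1$ on $[0,1]$. Then $W(0)=\vartheta$ and $W'=(1+\eta)fW^2$. Let $\Pi$ be the measure on $[\mu,1)$ with an atom $\vartheta$ at $\mu$ and density $W'(\psi(s))/(s\ell)$. Define

$$u(z)=\int\big(G_{[s,1]}(z)-G_{[s,1]}(0)\big)\,d\Pi(s)+(1-W(1))\log|1-z|.$$

This is an average of the functions $\log|1-z/w|$ over $w\in I$, so $u\in\mathcal U$. Every term is nonpositive on $I$, and the atom contributes $-\epsilon$ there. Hence $u\in\mathcal U(\epsilon)$. By Theorem 1, it remains to show $\mathcal V[u]\le v$.

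The ellipse $\{G=t\}$ has distance $\frac{1-\mu}2(\cosh t-1)$ from $I$. For $\mu\le1/2$, inequality (8) therefore gives

$$u(z)\le3|z-\lambda|^{1/2}-\epsilon\qquad(\lambda\in I). \tag{17}$$

*Case $\lambda\le\mu\sqrt\ell$.* Since $\epsilon\ge2\vartheta\sqrt\mu$, (17) gives $\mathcal V[u](\lambda)=O(\mu^{-3/2})=o(v(\lambda))$.

*Case $\lambda\ge\delta$.* By (8), $u\le G_{[\delta,1]}-(1-W(1))\delta$. So $\mathcal V[u](\lambda)$ is bounded independently of $\kappa$, and it is again $o(v(\lambda))$.

*Case $\mu\sqrt\ell<\lambda<\delta$.* By (17), the region $|z-\lambda|\ge\delta\lambda$ contributes $O((\delta\lambda)^{-3/2})=o(v(\lambda))$ to (5). Now let $z=y+ih$ with $|z-\lambda|<\delta\lambda$. In the rest of this case, $W$ and $W'$ are evaluated at $\psi(\lambda)$.

We use $|\nabla G_{[s,1]}(z)|=|(z-s)(z-1)|^{-1/2}$. First,

$$G_{[s,1]}(0)-G_{[s,1]}(y)\ge\int_0^{\min(s,y)}\frac{dt}{\sqrt{s-t}}.$$

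The right side has integral $2\pi\sqrt y$ against $ds/s$ on $(0,\infty)$. All but a fraction $O(\sqrt\delta)$ of it comes from $s\in[\delta y,y/(2\delta)]$. This range lies in $[\mu,1)$ for large $\kappa$, and on it $\psi(s)=\psi(\lambda)+o(1)$. Hence

$$-u(y)\ge k_0:=\big(1-O(\sqrt\delta)-o(1)\big)\frac{2\pi W'\sqrt\lambda}{\ell}.$$

Second, $|1-t|^{-1/2}-\mathbf 1_{t<1}$ is integrable against $dt/t$ on $(0,\infty)$, and $\mu/y\to0$. It follows that $\sqrt y\int|y-s|^{-1/2}d\Pi(s)=W+o(1)$. Thus

$$u(z)-u(y)\le\frac{|h|}{\sqrt{1-y}}\int\frac{d\Pi(s)}{\sqrt{|y-s|}}+\frac{|h|}{1-y}\le k_1|h|,\qquad k_1:=\big(1+O(\sqrt\delta)+o(1)\big)\frac W{\sqrt\lambda}.$$

The disc therefore contributes at most

$$\frac2\pi\iint\frac{(k_1|h|-k_0)_+}{((y-\lambda)^2+h^2)^2}\,dy\,dh=\frac{k_1^2}{k_0}=\frac{1+O(\sqrt\delta)+o(1)}{1+\eta}\,v(\lambda).$$

Choosing $\delta$ small and then $\kappa$ large gives $\mathcal V[u]\le v$ in all three cases. ∎

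### D.2 Impossibility

Suppose that for arbitrarily large $\kappa$ there is $u\in\mathcal U(\epsilon)$ with $\mathcal V[u]\le v$. By Theorem 1, it suffices to deduce $\int_0^1f\le1/\vartheta-1$.

*Step 1: passing to a half-plane.* Let $\Lambda(\zeta)=\mu+(1-\mu)\sin^2\zeta$ and $\tau=\epsilon_*/2$. Then $G(\Lambda(\zeta))=2|\operatorname{Im}\zeta|$, $\Lambda(i\tau)=0$ and $\tau\sim\sqrt\mu$.

On the upper half-plane $\mathbb H$, put $U=u_+\circ\Lambda$, and let $m$ be its Riesz measure. It is symmetric under $w\mapsto-\bar w$. By (8), $0\le U\le(2\operatorname{Im}\zeta-\epsilon)_+$.

Apply the Riesz decomposition to the nonnegative superharmonic function $2\operatorname{Im}\zeta-U$. Its harmonic part lies between $0$ and $2\operatorname{Im}\zeta$, so it is a multiple of $\operatorname{Im}\zeta$. Thus, for some $Q_\infty\le2$,

$$U(\zeta)=Q_\infty\operatorname{Im}\zeta-\int_{\mathbb H}\log\Big|\frac{\zeta-\bar w}{\zeta-w}\Big|\,dm(w). \tag{18}$$

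Both $U$ and $m$ vanish on the strip $\operatorname{Im}\zeta<\epsilon/2$. Taking the normal derivative at a real point $t$ gives

$$Q_\infty=\int\frac{2\operatorname{Im}w}{|w-t|^2}\,dm(w). \tag{19}$$

Define $d\omega=2|w|^{-2}\operatorname{Im}w\,dm$ and $Q(R)=\omega(\{|w|\le R\})$. By (19) at $t=0$, the total mass of $\omega$ is $Q_\infty$.

*Step 2: using the rate.* Integrating (18) over a semicircle gives

$$\frac2{\pi R}\int_0^\pi U(Re^{i\varphi})\sin\varphi\,d\varphi=Q_\infty-\int\min\Big(1,\frac{|w|^2}{R^2}\Big)d\omega\le Q(R).$$

For $R\ge2\tau$, consider $u\circ\Lambda+\epsilon$ in the upper half-disc of radius $R$. It is at most $0$ on the diameter, at most $U+\epsilon$ on the arc, and at least $\epsilon$ at $i\tau$. Harmonic measure from $i\tau$ has density $(1+O(\tau/R))\frac{2\tau}{\pi R}\sin\varphi$ on the arc. Therefore

$$\epsilon\le(1+O(\tau/R))\,\tau Q(R)+O(\epsilon\tau/R).$$

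Since $\epsilon=2\vartheta\tau$, the choice $R_0=\tau/(2\delta)$ gives $Q(R_0)\ge2\vartheta-O(\delta)$.

*Step 3: using the variance.* Let $t\in[\tau/\delta,\delta]$ and $B_t=\{w\in\mathbb H:|w-t|<\delta t\}$. Outside $B_t$,

$$\frac{|w|^2}{|w-t|^2}\le\mathbf 1_{|w|>2t}+\frac8{\delta^2}\min\Big(\frac{|w|}t,\frac t{|w|}\Big).$$

Let $\mathcal E(t)$ be the $\omega$-integral of the last term. Then $\int_0^\infty\mathcal E(t)\,dt/t\le32/\delta^2$, and (19) yields

$$Q(2t)-\mathcal E(t)\le\int_{B_t}\frac{2\operatorname{Im}w}{|w-t|^2}\,dm. \tag{20}$$

For large $\kappa$ and $w\in B_t$,

$$\Lambda(t)=(1+O(\delta))t^2,\qquad|\Lambda(w)-\Lambda(t)|=(2+O(\delta))\,t\,|w-t|.$$

Also $\Lambda$ maps $B_t$ conformally into $\mathbb H$, and $m_u$ is symmetric under conjugation. Writing $f_t=f(\psi(\Lambda(t)))$, we deduce from (9) that

$$\int_{B_t}\frac{dm}{|w-t|^2}\le(2+O(\delta))\,t^2\,v(\Lambda(t))=(1+O(\delta))\frac{\ell}{\pi tf_t}.$$

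Applying Cauchy–Schwarz to (20) now gives

$$\frac{f_t}{t\ell}\Big(1-\frac{\mathcal E(t)}{Q(2t)}\Big)_+^2\le\frac{4+O(\delta)}{\pi t^2Q(2t)^2}\int_{B_t}\frac{(\operatorname{Im}w)^2}{|w-t|^2}\,dm. \tag{21}$$

*Step 4: summing over scales.* Integrate (21) over $t\in[\tau/\delta,\delta]$. The bounds on $\mathcal E$ and $Q(R_0)$ show that the left side tends to $\frac12\int_0^1f$.

On the right side, $w\in B_t$ implies $\operatorname{Re}w>0$, $R_0<|w|\le2t$ and $|w|=(1+O(\delta))t$. Moreover, $\int_{\mathbb R}(\operatorname{Im}w)^2|w-t|^{-2}dt=\pi\operatorname{Im}w$. By the symmetry of $m$, the integrated right side is at most

$$(1+O(\delta))\int_{|w|>R_0}\frac{d\omega(w)}{Q(|w|)^2}\le(1+O(\delta))\Big(\frac1{Q(R_0)}-\frac1{Q_\infty}\Big)\le\frac1{2\vartheta}-\frac12+O(\delta).$$

Let $\kappa\to\infty$ and then $\delta\to0$. ∎

## E QHM Proofs

Eliminating $d^k$ from (2) gives

$$x^{k+1}-x^k=\beta(x^k-x^{k-1})-c_1g^k+c_2g^{k-1}.$$

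The function $u_Q$ is the logarithm of the spectral radius of a matrix depending holomorphically on $z$, so it is subharmonic [16, Section 6.4]. It is symmetric, $u_Q(0)=0$, and $u_Q(z)=\log|z|+O(1)$ at infinity. Thus $u_Q\in\mathcal U$, and (8) gives $R\ge e^{-\epsilon_*}$.

**Proof of Theorem 6.** (a) Put $w_0=c_2/c_1\in[0,\beta]$ and

$$\phi(w)=-\frac{(w-1)(w-\beta)}{c_1(w-w_0)}.$$

The roots $w_1,w_2$ of $\chi_z$ satisfy

$$(w_1-w_0)(w_2-w_0)=(1-w_0)(\beta-w_0)<(1-w_0)^2.$$

So at most one root, counted with multiplicity, has modulus at least $1$. Jensen's formula gives

$$(u_Q)_+(z)=\frac1{2\pi}\int_0^{2\pi}\log|\chi_z(e^{it})|\,dt=\frac1{2\pi}\int_0^{2\pi}\log|z-\phi(e^{it})|\,dt+\text{const}.$$

By (9), $\mathcal V[u_Q](\lambda)=\frac1{2\pi}\int_0^{2\pi}|\lambda-\phi(e^{it})|^{-2}dt$. The transfer function from noise to iterate is $1/(\phi(w)-\lambda)$, so this equals $V_Q(\lambda)$ by Parseval's identity.

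(b) The same relation between the roots shows that $\phi$ is univalent on a neighborhood of $\{|w|\ge1\}$. Hence $E=\{u_Q<0\}$ is the interior of an analytic Jordan curve through $0$, and $E$ contains $I$. On a neighborhood of $\mathbb C\setminus E$, the function $u_Q=\log|\phi^{-1}|$ is harmonic.

Let $h$ solve the Dirichlet problem in $E\setminus I$ with values $-\epsilon$ on $I$ and $0$ on $\partial E$. Since $h\ge-\epsilon$, it is subharmonic in $E$. By the maximum principle, $u_Q\le h$.

If $u_Q\equiv h$ on $E\setminus I$, then $u_Q+\epsilon=G$, which forces $\epsilon=\epsilon_*$. So $u_Q<h$ there. Hopf's lemma gives $0<\partial_nh<\partial_nu_Q$ for the outward derivatives on $\partial E$. Put

$$\theta_0=\max_{\partial E}\frac{\partial_nh}{\partial_nu_Q}<1.$$

Let $u=h$ in $E$ and $u=\theta_0u_Q$ outside $E$. Its normal derivative has a nonnegative jump across $\partial E$, so $u$ is subharmonic and belongs to $\mathcal U(\epsilon)$. By (a), $\mathcal V[u]=\theta_0V_Q$. Theorem 1 gives the claim for any $\theta\in(\theta_0,1)$.

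(c) Let $D_\lambda=1-\chi_\lambda(0)=1-\beta+\lambda c_2$. The Yule–Walker equations for the recursion above give

$$V_Q(\lambda)=\frac1{2D_\lambda}\left[\frac{(c_1-c_2)^2}{\chi_\lambda(1)}+\frac{(c_1+c_2)^2}{\chi_\lambda(-1)}\right]\ge\frac{c_1-c_2}{2\lambda D_\lambda}.$$

Put $\epsilon_0=2\vartheta/\sqrt\kappa\le\epsilon$. The roots $w_1,w_2$ of $\chi_\mu$ have modulus at most $e^{-\epsilon_0}$. Therefore $D_\mu\ge1-e^{-2\epsilon_0}$, and

$$\frac{D_\mu}{\mu(c_1-c_2)}=\frac{1-w_1w_2}{(1-w_1)(1-w_2)}=\frac12\sum_{i=1}^2\frac{1+w_i}{1-w_i}\le\coth\frac{\epsilon_0}2.$$

Stability at $L$ gives $|\beta-Lc_2|<1$, so $Lc_2<2$. At $\lambda=\sqrt{\mu L}$ we thus have $D_\lambda\le D_\mu+2/\sqrt\kappa\le C_\vartheta D_\mu$. Consequently,

$$V_Q(\lambda)\ge\frac{\tanh(\epsilon_0/2)}{2C_\vartheta\lambda\mu}\ge\frac{c_\vartheta}{\lambda^2}.\qquad∎$$

**Proof of Proposition 1.** Fix $\nu$ and $\rho>R^*(\nu)$. By continuity, we can choose parameters with this $\nu$, with $\beta>0$, and with $R\le\rho$.

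Real monic quadratics with both roots in $\{|w|\le\rho\}$ form a triangle in coefficient space [12, Lemma 2]. The coefficients of $\chi_\lambda$ are affine in $(\beta,c_1,c_2)$. Hence the set of triples with $R\le\rho$ is convex. It contains the chosen triple, and it contains the optimally tuned heavy ball, which has $\nu=1$ and $R=e^{-\epsilon_*}$.

Along the segment joining these two triples, $0<\beta<1$ and $c_1>c_2$. The parameters

$$\alpha'=\frac{c_1-c_2}{1-\beta}>0,\qquad\nu'=1-\frac{c_2}{\alpha'\beta}$$

reproduce the triple and vary continuously. So every $\nu'\in[\nu,1]$ occurs with $R\le\rho$. Letting $\rho\downarrow R^*(\nu)$ gives $R^*(\nu')\le R^*(\nu)$. ∎
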